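# RECONSTRUCTION WITHOUT EXTRACTION: THE SHARP LEAKAGE THRESHOLD OF TRANSFORMER DDPMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A diffusion model is often said to memorize a training sample if it reconstructs that sample from a noisy copy. For a single attention head, the stored information can be read off the prototypes. We determine how far this link between reconstruction and leakage extends. The setting is a high-dimensional Gaussian mixture with orthogonal means and known variance, a fixed noise schedule, and polynomially many samples, with $\omega(\log d)$ per mode. Let $C_td$ be the mutual information between a clean sample and its copy at step $t$, given the mode.

For every $I<C_t$, we construct a polynomial-size, one-layer Transformer with $\Theta(d/\log d)$ heads. It beats the oracle reconstruction error by a constant factor on every training sample, and it generalizes as well as the single-head model. Yet its weights are statistically indistinguishable from weights drawn using only the labels and estimated mode means. This holds against an unbounded observer who has $Id$ nats of arbitrary side information about each sample, provided that information is independent of the training randomness. In particular, no sampler produces copies.

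The threshold $C_t$ is optimal over all learners and architectures. For polynomial-size models with bounded prototypes, the order of the number of heads is optimal too. The main tool is a min-entropy sampling inequality for random subspaces of Gaussian space. The weights are constructed directly, and we do not claim that gradient descent finds them.

## 1 INTRODUCTION

Diffusion models (Ho et al., 2020) are trained to remove noise from their training samples, and they sometimes reproduce those samples. Two kinds of test detect this. A *reconstruction* test adds noise to a known training sample and checks whether the model restores it unusually well. An *extraction* test starts without the sample and tries to obtain it from the model (Carlini et al., 2023; Gu et al., 2025). Reconstruction is easier to analyze, while extraction is closer to the harm of interest.

Anonymous (2026) gives a finite-sample theory of reconstruction for a single-head attention denoiser with one prototype per mode. With $N$ samples from $M$ Gaussian modes in $\mathbb R^d$, that model reconstructs almost all training samples within the oracle risk when $N\ll M\sqrt d$. The cause is attraction to an empirical prototype, which is the training sample itself when its mode has no other sample. The paper reports that its reconstruction rate follows the trend of the rate of generated copies, and it names multi-head models as a next step.

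These findings suggest that a model attracted to an individual sample must expose that sample to anyone who holds its weights. We therefore ask:

*If a denoiser reconstructs its training samples, how much must its weights reveal about them?*

| Work | Object | Reconstruction | Leakage |
|---|---|---|---|
| Anonymous (2026) | One head, $M$ prototypes | Within oracle risk if $N\ll M\sqrt d$ | Prototypes equal empirical means |
| Hunt et al. (2026) | Denoisers with restricted views | If a view carries more than $\log N$ nats | Stored data are not hidden |
| Verma et al. (2026) | Trained networks | Basins around samples | Extraction in experiments |
| Dodis & Smith (2005) | Sketches of bit strings | From Hamming errors | Hidden for high-entropy inputs |
| **This paper** | One layer, polynomial size | Every sample, for polynomial $N$ | Hidden at any prescribed rate below $C_t$, which is optimal |

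Table 1: Reconstruction and leakage in related work.

### 1.1 Main Contributions

The first two results hold in the Gaussian mixture setting of Assumption 1. A *hint* is side information about the training set that does not depend on the learner's randomness.

1. **A Transformer that memorizes, generalizes, and hides its samples.** For each $I<C_t$, we construct a multi-head model that is attracted to each individual training sample, including when $N\gg M\sqrt d$. Its excess population risk equals that of the single-head model to first order. Its weights can be simulated from the labels and estimated means, even alongside hints of $Id$ nats per sample (Theorem 1). A variant has vanishing training loss and the same hiding property.

2. **Matching lower bounds.** No learner that beats the oracle error by a constant factor can hide its samples from hints of rate $C_t$ (Theorem 2). A model with $H$ heads and $K$ bounded prototypes per head already leaks to hints of $o(d)$ nats if $H\log K=o(d)$ (Theorem 3).

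3. **A sampling inequality for random subspaces.** Suppose a distribution has density at most $e^{Id}$ relative to the Gaussian. Its projection on a random $k$-dimensional subspace then has density at most $e^{(I+\zeta)k}$ at the sampled point, except with probability $O(e^{-ck})$. This holds for every fixed $\zeta>0$ and every $k$ (Proposition 2).

### 1.2 Related Works

**Memorization and extraction.** Buchanan et al. (2025) study how the number of mixture components controls copying. Kamb & Ganguli (2025) show that local denoisers generate mosaics of training patches. Hunt et al. (2026), extending Biroli et al. (2024), locate the point at which a restricted noisy view identifies its training sample. Each of our heads operates just on the identifiable side of this transition, which is the random-coding threshold of Shannon (1959).

Sharma & Martiniani (2026) and Verma et al. (2026) use cyclic denoising to extract samples that ordinary generation misses. Our example resists every extraction method. Che et al. (2026) separate memorization scores from extraction. Cairney-Leeming et al. (2026) find a sharp reconstruction transition under differential privacy. Our guarantee does not come from differential privacy, since our weights contain exact projections of every sample.

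**Secure sketches and entropy sampling.** Hiding true points among decoys is the idea of the fuzzy vault (Juels & Sudan, 2006; Chang & Li, 2006), a form of secure sketch (Dodis et al., 2004). Our hiding notion adapts the entropic security of Dodis & Smith (2005), which is the closest earlier result and concerns Hamming errors. Canetti et al. (2016) also protect a noisy secret through many small random views. Mutual information is the classical limit for secret-key agreement (Maurer, 1993; Ahlswede & Csiszár, 1993), and our decoy argument is a form of soft covering (Wyner, 1975).

Nisan & Zuckerman (1996) and Vadhan (2004) prove that sampling coordinates of a string nearly preserves its min-entropy rate. Klartag & Regev (2011) prove a sampling theorem for random *sections* of the sphere. Proposition 2 concerns random *projections*.

## 2 PROBLEM FORMULATION

**Data distribution.** We use the model of Anonymous (2026). The labels $Y=(Y_1,\dots,Y_N)$ are independent and uniform on $[M]$. Given the labels, the training set $\mathcal R=(x^1,\dots,x^N)$ has independent entries $x^i\sim\mathcal N(\mu_{Y_i},\rho^2\mathrm{Id})$, where $\mu_m^\top\mu_{m'}=d\,\delta_{mm'}$. Mode $m$ has $N_m$ samples with empirical mean $\bar\mu_m$, which we set to zero if $N_m=0$. Put $n=N/M$.

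The forward process is $x_t=\sqrt{\bar\alpha_t}\,x+\sqrt{1-\bar\alpha_t}\,\epsilon$ with $\epsilon\sim\mathcal N(0,\mathrm{Id})$. We write $y_t=x_t/\sqrt{\bar\alpha_t}=x+\sigma_t\epsilon$ and define

$$\sigma_t^2=\frac{1-\bar\alpha_t}{\bar\alpha_t},\qquad v_t=\frac{\sigma_t^2}{\sigma_t^2+\rho^2},\qquad r_t=\frac{\rho^2v_t}{2},\qquad C_t=\frac12\log\frac1{v_t}.\tag{1}$$

The oracle knows the mode mean $\mu$ and returns $(1-v_t)y_t+v_t\mu$. Its risk at step $t$ is $dr_t$, and $R_{\rm Oracle}=\frac dT\sum_tr_t$ is a lower bound on the Bayes risk. The mutual information between $x$ and $x_t$, given the mode, is $C_td$.

**Assumption 1.** *The dimension $d$ tends to infinity, while $\rho$, $T$ and $1>\bar\alpha_1>\dots>\bar\alpha_T>0$ are fixed. The sample size satisfies $N\le d^{O(1)}$ and $n/\log d\to\infty$. The learner knows $\rho$ and the labels.*

The labels can be recovered up to renaming, since squared distances concentrate at $2\rho^2d$ within a mode and at $(2\rho^2+2)d$ across modes. Our learner does not know the means, but attackers may. We write "w.h.p." for "with probability tending to one".

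**Learning model.** Let $U$ be an orthogonal matrix with row blocks $U_1,\dots,U_H$. The one-layer model with $H$ heads is

$$f(\Theta;x_t,t)=(1-w_t)y_t+w_t\,p_t(y_t),$$

$$p_t(y)=\sum_{h=1}^HU_h^\top\sum_{k=1}^K\operatorname{softmax}_k\Big(\omega_{hk}-\frac{\kappa w_t}{2\sigma_t^2}\|U_hy-z_{hk}\|^2\Big)z_{hk}.\tag{2}$$

The parameters $\Theta$ are $U$, the prototypes $z_{hk}$, the biases $\omega_{hk}$, the logit scale $\kappa$, and the coefficients $w_t\in[0,1]$.

**Remark 1.** The model of Anonymous (2026) is the case $H=1$, $K=M$, $U=\mathrm{Id}$, $\kappa=1$ and $\omega=0$, with $w_t=\lambda_t(1-\bar\alpha_t)$.

**Generalization and memorization.** The population risk is $\bar L(\Theta)=\frac1{2T}\sum_t\mathbb E\|f(\Theta;x_t,t)-x\|^2$ for a fresh sample $x$. Fix $\gamma\in(0,1)$.

**Definition 1** (Anonymous, 2026)**.** *Sample $i$ is $(\beta,\gamma)$-memorized at step $t$ if*
$$\Pr\nolimits_\epsilon\big(\|f(\Theta;x_t^i,t)-x^i\|^2\le2\beta d\big)\ge1-\gamma.$$
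*The memorization rate $\mathcal M_N(\Theta;\beta,t)$ is the probability of this event over a uniform index $i$, the data and the training.*

**Hints and hiding.** A model that generalizes has to carry information about the mode means. We therefore measure leakage beyond the *summary*

$$B=(Y,c_1,\dots,c_M),\qquad c_m=\bar\mu_m+\rho n^{-3/4}\xi_m,\tag{3}$$

where the $\xi_m$ are independent standard Gaussian vectors. The $c_m$ are the limiting prototypes of the single-head model, perturbed by much less than their sampling error. A *learner* is a randomized map from $(\mathcal R,B)$ to the parameters of a denoiser.

**Definition 2** (Hint)**.** *A hint is a random variable $W$ drawn from a kernel $P(\cdot\mid\mathcal R,Y)$, conditionally independently of $B$ and the learner's randomness. It has rate at most $I$ if, for each $i$, some kernel $Q_i\gg P$ does not depend on $x^i$, and these kernels satisfy*

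$$\sum_{i=1}^N\Pr\Big(\log\frac{dP}{dQ_i}(W)>(I+\delta)d\Big)\to0\qquad\text{for every }\delta>0.$$

There are two basic examples.

- **Descriptions.** Let $W=(\varphi_1(x^1),\dots,\varphi_N(x^N))$, where each $\varphi_i$ takes at most $e^{Id}$ values. This covers captions, crops, thumbnails and hashes of that length. The rate is at most $I$: let $Q_i$ replace the $i$th entry by a uniform value. The $\varphi_i$ may use public randomness, which is included in $W$ at no cost.
- **Noisy copies.** Let $W=(y_t^1,\dots,y_t^N)$, and let $Q_i$ draw the $i$th entry from $\mathcal N(\mu_{Y_i},(\rho^2+\sigma_t^2)\mathrm{Id})$. The log ratio is $C_td$ plus half the difference of two $\chi^2_d$ variables, so the rate is at most $C_t$.

Rates add when conditionally independent hints are combined.

**Definition 3** (Hiding)**.** *A learner is $I$-hiding if parameters $\Theta^\circ$ can be drawn from $B$ alone so that, for every hint $W$ of rate at most $I$,*
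$$\mathrm{TV}\big((B,W,\Theta),(B,W,\Theta^\circ)\big)\to0.$$

## 3 MAIN THEORETICAL RESULTS

Section 3.1 states the guarantees of the construction, Section 3.2 gives the lower bounds, and Section 3.3 describes the mechanism. Assumption 1 is in force throughout.

### 3.1 Memorization and Generalization without Leakage

**Theorem 1.** *Fix $\tau\in[T]$, $0\le I<C_\tau$ and $q>0$. There is a polynomial-time learner for the model (2), with $H=\Theta(d/\log d)$ and $K=d^{O(1)}$, that has the following properties.*

*(i) **Memorization.** W.h.p., for all $i\in[N]$ and $t\le\tau$,*
$$\mathbb E_\epsilon\big\|f(\Theta;x_t^i,t)-(1-v_t)y_t^i-v_tx^i\big\|^2\le d^{-q}.\tag{4}$$
*Hence $\mathcal M_N(\Theta;\beta,t)\to1$ for all $t\le\tau$ and every fixed $\beta>(1-v_t)r_t$.*

*(ii) **Generalization.** W.h.p.,*
$$\bar L(\Theta)=R_{\rm Oracle}+(1+o(1))\,\frac{\rho^2dM}{2N}\cdot\frac1T\sum_{t=1}^Tv_t^2.\tag{5}$$

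*(iii) **Hiding.** The learner is $I$-hiding.*

Equation (4) is attraction to the individual training sample, which the $M$-prototype model shows only for modes with one sample. One noisy copy and one forward pass recover $x^i$ almost exactly, as $(f-(1-v_t)y_t^i)/v_t$. The excess risk in (5) is the cost of estimating the $M$ means, which the single-head model also pays. Taking $\tau=T$ gives memorization at every step.

**Corollary 1.** *Take $\tau=T$, and modify the output of this learner by setting every $w_t=1$. The modified learner is still $I$-hiding, and w.h.p. its DDPM training loss satisfies*
$$\frac1{2NT}\sum_{i,t}\mathbb E_\epsilon\|f(\Theta;x_t^i,t)-x^i\|^2\le d^{-q}.$$

We do not claim (5) for this variant. The next result turns hiding into a bound on extraction.

**Proposition 1.** *Suppose a learner is $I$-hiding and $W$ has rate at most $I'$, where $0\le I'\le I$. For every randomized estimator $\hat x(B,W,\Theta)$ and every $\eta>0$, w.h.p.,*
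$$\min_{i\in[N]}\|\hat x-x^i\|^2\ge(1-\eta)\,\rho^2e^{-2I'}d.\tag{6}$$

The quantity $\rho^2e^{-2I'}$ is the Gaussian distortion–rate function. A good description of rate $I'$ attains it with no model at all.

**Corollary 2.** *Let $\hat x$ be computed in any way from the weights in Theorem 1 or Corollary 1. Let $d_1\le d_2$ be its two smallest distances to the training samples. Then $d_1/d_2>0.4$ w.h.p. The generation-based memorization ratio of Gu et al. (2025), which counts outputs with $d_1/d_2<1/3$, therefore tends to zero for every sampler.*

The two measures compared in Remark 2 of Anonymous (2026) can thus tend to one and to zero for the same model.

### 3.2 Lower Bounds on Leakage and on the Number of Heads

**Theorem 2.** *Consider any learner and any architecture. Suppose that $\limsup\mathcal M_N(\Theta;\beta,t)>0$ for some fixed $\beta<r_t$. Then the learner is not $C_t$-hiding.*

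*Moreover, fix $I>C_t$. There are descriptions with at most $e^{Id}$ values per sample from which one denoiser query recovers a uniformly chosen training sample to squared error $2\beta d$, with probability at least $(1-\gamma)\mathcal M_N-o(1)$.*

Together, Theorems 1 and 2 give an exact threshold. For every $\beta\in((1-v_t)r_t,\,r_t)$,

$$\sup\{I:\text{some $I$-hiding learner has }\mathcal M_N(\Theta;\beta,t)\to1\}=\frac12\log\Big(1+\frac{\bar\alpha_t\rho^2}{1-\bar\alpha_t}\Big).\tag{7}$$

The supremum is unchanged if the learner must output a polynomial-size model (2) that satisfies (5).

**Theorem 3.** *Consider a learner for the model (2) with $H\log K=o(d)$. Suppose that $\sum_h\max_k\|z_{hk}\|^2\le B_0d$ w.h.p. for a constant $B_0$, and that $\limsup\mathcal M_N(\Theta;\beta,t)>0$ for some fixed $\beta<r_t$.*

*Then there are a constant $\eta>0$, a hint of rate zero and an estimator that recovers a uniformly chosen training sample to squared error $(\rho^2-\eta)d$, with probability at least $(1-\gamma)\mathcal M_N-o(1)$. In particular, the learner is not $0$-hiding.*

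Our construction satisfies this norm condition (Appendix B.1). For bounded models of polynomial size, a constant-factor gain in reconstruction therefore forces leakage when there are $o(d/\log d)$ heads. It no longer does so with $\Theta(d/\log d)$ heads.

### 3.3 Hiding Mechanism: Attraction among Decoy Prototypes

**Construction.** Choose $\zeta\in(0,1)$ with $I+5\zeta<C_\tau$, and set

$$u=e^{-2(I+5\zeta)}\in(v_\tau,1),\qquad \bar u=\frac{u+v_\tau}2,\qquad \delta_0=\min\Big\{\frac{u-v_\tau}6,\frac1{2(\rho^2+\sigma_T^2)}\Big\}.$$

For a sufficiently large constant $A$, set

$$b=\lceil A\log d\rceil,\qquad H=d/b,\qquad L=\lceil e^{(I+3\zeta)b}\rceil,\qquad \kappa=2(C_\tau+1)/\delta_0,\qquad w_t=v_t.$$

We assume that $b$ divides $d$ to lighten notation. Otherwise one uses widths $b$ and $b+1$, which changes the per-head error terms by constant factors.

Draw $U$ from Haar measure and split it into blocks of $b$ rows. Head $h$ receives $K=M+NL$ prototypes.

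- **Centers.** These are the $M$ vectors $U_hc_m$, each with bias $\kappa b(1-\bar u)/2$.
- **Vaults.** Each sample $i$ has $L$ slots with bias zero. One uniformly random slot holds $U_hx^i$. The other slots hold independent decoys from $\mathcal N(U_hc_{Y_i},\rho^2\mathrm{Id})$. The slot choices are independent across heads and samples.

The simulated weights $\Theta^\circ$ are drawn in the same way, with a decoy in every slot.

**Why it works.** A noisy training sample at step $t\le\tau$ gives each head at least $C_\tau b$ nats, enough to select the true slot. A fresh input matches no slot and goes to its center. A hint of rate $I$ should give each head only $Ib<\log L$ nats, too few to distinguish the true slot.

The difficulty is that a hint has $Id$ nats in total, while a vault absorbs only $O(\log d)$ nats per head. If the heads used fixed coordinates, a precise description of one block would locate that block among the prototypes. We need the rotation to spread the hint evenly over every subset of the heads.

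Let $\nu_k$ be the standard Gaussian measure on $\mathbb R^k$. Suppose $X$ has density $\ell$ relative to $\nu_d$, and $V$ has $k$ orthonormal rows. Then $VX$ has density
$$\ell_V(s)=\mathbb E_{g\sim\nu_d}\,\ell\big(V^\top s+(\mathrm{Id}-V^\top V)g\big)$$
relative to $\nu_k$.

**Proposition 2.** *For every $I\ge0$ and $\zeta\in(0,1)$, there are $c>0$ and $d_0$ with the following property. Let $d\ge d_0$ and $1\le k\le d$. Let $X$ have density $\ell\le e^{Id}$ relative to $\nu_d$, and let $V$ consist of $k$ rows of an independent Haar orthogonal matrix. Then*
$$\Pr\big(\ell_V(VX)>e^{(I+\zeta)k}\big)\le5e^{-ck}.\tag{8}$$

### 3.4 Proof Idea, Technical Novelty, and Limitations

**Proof idea.** Condition on the summary, the hint and all other samples. The remaining sample then has density at most about $e^{Id}$ relative to its decoy distribution. Proposition 2 controls its marginals on all $2^H$ subsets of heads at once. A truncated second moment shows that its vault looks like pure decoys, and we replace the vaults one at a time.

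Theorem 2 is the easy direction, since a noisy copy is itself a hint. For Theorem 3, the attention output lies in the convex hull of $K^H$ points, and a short random sketch selects a vertex correlated with the sample.

**Technical novelty.** Ordinary soft covering would hide a sample in one head with exponentially many decoys. Reaching the same threshold at polynomial size, against arbitrary hints, uses both features of (8): the loss in rate is arbitrarily small, and the tail is exponential in $k$ even when $k\asymp\log d$.

The proof of (8) follows the chain-rule strategy of Nisan & Zuckerman (1996) and Vadhan (2004). There, a finite alphabet limits the information in each coordinate, whereas one real coordinate can carry all $Id$ nats. We replace the alphabet bound with a dimension-free moment bound for a random direction, using the energy argument of Kaufman (1968).

**Limitations.** The weights are constructed, so the results concern what reconstruction and risk imply and do not describe gradient descent. The degree of the polynomial size bound grows as $I$ approaches $C_\tau$. Hints may not depend on the weights, and an auditor who already holds a sample can detect it. The noise schedule is fixed with $\bar\alpha_T>0$. All results are asymptotic, and we report no experiments.

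## 4 CONCLUSION

For Gaussian mixtures, attraction to individual training samples need not expose them. With bounded prototypes and few heads, a constant-factor gain in reconstruction forces leakage. With $\Theta(d/\log d)$ heads, one polynomial-size attention layer can reconstruct every sample, generalize, and withstand side information at any prescribed rate below $C_t$. No architecture withstands rate $C_t$. Whether gradient training ever produces hiding of this kind remains open.

---

Appendix A lists standard facts and states five lemmas. Appendix B derives the results of Section 3, and Appendix C proves the lemmas. Proposition 2 uses only Lemma 5, and it is used in turn to prove Lemma 2.

## A PRELIMINARIES

An event has *overwhelming probability* if it fails with probability $d^{-\omega(1)}$. By Chernoff bounds and Assumption 1, with overwhelming probability,

$$N_m=(1+o(1))n\quad\text{and}\quad\|c_m-\mu_m\|^2=(1+o(1))\rho^2d/n\qquad\text{for all }m.\tag{9}$$

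We use the following standard facts.

**(F1)** Let $G$ be a $k\times d$ matrix with independent $\mathcal N(0,1/k)$ entries, or $\sqrt{d/k}$ times $k$ rows of a Haar orthogonal matrix. For fixed $x$ and $\eta\in(0,1)$,
$$\Pr\big(\big|\|Gx\|^2-\|x\|^2\big|>\eta\|x\|^2\big)\le2e^{-c_0\eta^2k},$$
where $c_0>0$ is absolute (Dasgupta & Gupta, 2003).

**(F2)** A ball of radius $r\sqrt k$ in $\mathbb R^k$ has volume at most $(2\pi er^2)^{k/2}$.

**(F3)** Let $z\in\mathbb R^b$ be an isotropic Gaussian with mean $z_0$. For fixed $y$ and $u\in(0,1)$,
$$\Pr(\|y-z\|^2\le u\|y-z_0\|^2)\le u^{(b-1)/2}.$$
Indeed, the direction of $z-z_0$ must lie in a cap of angular radius $\arcsin\sqrt u$. That cap has area at most that of a hemisphere of radius $\sqrt u$.

**(F4)** If $X$ has density $\ell$ relative to a probability measure, then $\mathbb E[1/\ell(X)]\le1$. Hence $\Pr(\ell(X)<e^{-s})\le e^{-s}$.

**(F5)** The sum of $k$ numbers sampled without replacement from a list in $[-\Gamma,\Gamma]$ exceeds its mean by $sk$ with probability at most $e^{-s^2k/(2\Gamma^2)}$ (Hoeffding, 1963).

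For the first lemma, put $X^i=(x^i-c_{Y_i})/\rho$ and $\mathcal Z_i=(B,W,(x^j)_{j\ne i})$.

**Lemma 1** (Posterior density)**.** *If $W$ has rate at most $I$, then $X^i$ has a conditional density $\ell_i(\cdot\mid\mathcal Z_i)$ relative to $\nu_d$. For every $\delta>0$,*
$$\sum_i\Pr\big(\ell_i(X^i\mid\mathcal Z_i)>e^{(I+\delta)d}\big)\to0.$$

**Lemma 2** (One vault)**.** *Let $I,\zeta,c,d$ and $X$ be as in Proposition 2. Suppose $d=Hb$ and $L\ge e^{(I+2\zeta)b}$, and let $U$ be an independent Haar matrix. Let $Z^\circ$ be an independent $H\times L$ array of i.i.d. vectors with law $\nu_b$. Obtain $Z$ by replacing, independently in each row $h$, a uniformly chosen entry by $U_hX$. Then*
$$\mathrm{TV}\big((U,Z),(U,Z^\circ)\big)\le5\big[(1+e^{-cb})^H-1\big]+\big[(1+e^{-\zeta b})^H-1\big]^{1/2}.$$

**Lemma 3** (Routing)**.** *Fix $q'>0$. If $A$ is large enough, the construction satisfies the following for all large $d$, with expectations over all randomness.*

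*(a) For $t\le\tau$ and $w_t\in\{v_t,1\}$, we have $\mathbb E\|p_t(y_t^i)-x^i\|^2\le d^{-q'}$.*

*(b) For any $t$, with $w_t=v_t$ and a fresh sample of label $m$, we have $\mathbb E\|p_t(y_t)-c_m\|^2\le d^{-q'}$.*

**Lemma 4** (Distance sketch)**.** *Let $\log d\ll k\ll d$. There is a rate-zero hint $S$, built from an independent Gaussian matrix $G$, and functions $D_1,\dots,D_N$ determined by $S$, $Y$ and the means, with the following property. Let $\mathcal L$ be a list of at most $e^{o(k)}$ points such that $(\mathcal L,\mathcal R,Y)$ is independent of $G$. For every fixed $\eta>0$, w.h.p.,*
$$\big|D_i(z)-\|z-x^i\|\big|\le\eta\big(\|z-x^i\|+\sqrt d\big)\qquad\text{for all }i\in[N],\ z\in\mathcal L.$$

**Lemma 5** (One random direction)**.** *For every $J>0$, there are $\theta\in(0,1/2]$ and $A_0<\infty$ with the following property. Let $k\ge3$, let $X$ have density $\ell\le e^{Jk}$ relative to $\nu_k$, and let $\psi$ be an independent uniform unit vector. Then $\mathbb E\,\ell_\psi(\langle\psi,X\rangle)^\theta\le A_0$.*

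## B PROOF OF MAIN THEOREMS

### B.1 Proof of Theorem 1 and Corollary 1

Since $b=O(\log d)$, the construction has polynomial size and running time.

**Memorization.** The vector inside the norm in (4) is $v_t(p_t(y_t^i)-x^i)$. Apply Lemma 3(a) with $q'$ large enough that $NTd^{q-q'}\to0$. Markov's inequality and a union bound give (4).

It follows that $f-x^i$ is within $d^{-q/2}$ of $(1-v_t)\sigma_t\epsilon$ in $L^2(\epsilon)$. We have $\|\epsilon\|^2/d\to1$ in probability and $(1-v_t)^2\sigma_t^2=2(1-v_t)r_t$. So w.h.p. every sample is $(\beta,\gamma)$-memorized when $\beta>(1-v_t)r_t$.

**Generalization.** For a fresh sample of label $m$, put $f_c=(1-v_t)y_t+v_tc_m$. Given $B$ and $m$,
$$\mathbb E\|f_c-x\|^2=2dr_t+v_t^2\|c_m-\mu_m\|^2.$$
By (9), the risk of $f_c$ satisfies (5).

By Lemma 3(b) and Markov's inequality, w.h.p. the conditional $L^2$ distance between $f$ and $f_c$ is at most $d^{-q'/4}$ at every step. Their risks then differ by $O(d^{1/2-q'/4})$. This is $o(d/n)$ when $q'$ is large, which proves (5).

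**Hiding.** Let $\Theta^{(i)}$ have only decoys in vaults $1,\dots,i$, with the other vaults planted as in the construction. Thus $\Theta^{(0)}=\Theta$ and $\Theta^{(N)}=\Theta^\circ$.

Condition on $\mathcal Z_i$. The matrix $U$ remains Haar and independent of $X^i$. The weights $\Theta^{(i-1)}$ and $\Theta^{(i)}$ are obtained by applying the same randomized map to $U$ and vault $i$. After subtracting $U_hc_{Y_i}$ and dividing by $\rho$, the two versions of that vault are the arrays $Z$ and $Z^\circ$ of Lemma 2, with $X=X^i$.

Let $\pi_i$ be the conditional probability that $\ell_i(X^i\mid\mathcal Z_i)>e^{(I+\zeta/2)d}$. If $\pi_i\le1/2$, remove this event and renormalize. This changes the law of $X^i$ by $\pi_i$ in total variation, and leaves a density of at most $e^{(I+\zeta)d}$ for large $d$. Lemma 2 then applies with $I+\zeta$ in place of $I$. If $\pi_i>1/2$, bound the distance by $2\pi_i$.

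Summing over $i$ gives
$$\mathrm{TV}\big((B,W,\Theta),(B,W,\Theta^\circ)\big)\le2\sum_i\mathbb E\pi_i+O\big(NHe^{-cb}+N\sqrt H\,e^{-\zeta b/2}\big).$$
The first term vanishes by Lemma 1. The second vanishes when $A$ is large, because $c$ depends only on $I$ and $\zeta$.

**Corollary 1.** With $w_t=1$, we have $f=p_t(y_t)$. Lemma 3(a) and Markov's inequality give the loss bound. The $w_t$ are deterministic, so the hiding proof is unchanged.

**Prototype norms.** By (F1), w.h.p. $\|U_h\mu_m\|^2\le2b$ for all $h$ and $m$. Given $U$ and $Y$, each prototype is Gaussian, with mean either zero or some $U_h\mu_m$ and covariance at most $3\rho^2\mathrm{Id}$. Since $\log(HK)=O(b)$, all squared norms are $O(b)$ w.h.p. Summing over the heads gives the norm condition of Theorem 3. ∎

### B.2 Proof of Proposition 1 and Corollary 2

First consider $\hat x^\circ=\hat x(B,W,\Theta^\circ)$, which is conditionally independent of $X^i$ given $\mathcal Z_i$. Fix $0<D<e^{-2I'}$ and a small $\delta>0$. By Lemma 1 and (9), w.h.p. every $i$ satisfies
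$$\ell_i(X^i\mid\mathcal Z_i)\le e^{(I'+\delta)d}\qquad\text{and}\qquad\|X^i\|^2\ge(1-\delta)d.$$

On the set defined by these two inequalities, the conditional Lebesgue density of $X^i$ is at most $e^{(I'+\delta)d}(2\pi)^{-d/2}e^{-(1-\delta)d/2}$. By (F2), the probability that $X^i$ lies in this set and $\|\hat x^\circ-x^i\|^2\le\rho^2Dd$ is at most
$$\exp\big(d\,[\,I'+\tfrac32\delta+\tfrac12\log D\,]\big).$$
This is exponentially small when $\delta$ is small. A union bound over $i$ proves (6) for $\hat x^\circ$.

To transfer the bound, take the sketch $S$ of Lemma 4 with $k=\lceil\sqrt d\rceil$. The hint $(W,S)$ has rate at most $I'$. By hiding, the laws of $\min_iD_i(\hat x)$ and $\min_iD_i(\hat x^\circ)$ differ by $o(1)$ in total variation. Neither estimator uses $G$, so Lemma 4 applies to both one-point lists, with arbitrarily small $\eta$. This gives (6) for $\hat x$.

For Corollary 2, the empty hint gives $d_1\ge(1-o(1))\rho\sqrt d$. W.h.p. every training sample has another sample of its mode within distance $(\sqrt2+o(1))\rho\sqrt d$. Therefore $d_2\le d_1+(\sqrt2+o(1))\rho\sqrt d$, and $d_1/d_2\ge\sqrt2-1-o(1)>0.4$. ∎

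### B.3 Proof of Theorem 2

Use the noisy copies at step $t$ as the hint. Choose $i$ uniformly and output $f(\Theta;x_t^i,t)$. By Definition 1, the squared error is at most $2\beta d$ with probability at least $(1-\gamma)\mathcal M_N$. Since $2\beta<2r_t=\rho^2e^{-2C_t}$, Proposition 1 shows that the learner is not $C_t$-hiding.

To obtain finite descriptions, we use rejection sampling. Fix $I''\in(C_t,I)$. For each $i$, publish $\lfloor e^{Id}\rfloor$ independent draws from $\mathcal N(\mu_{Y_i},(\rho^2+\sigma_t^2)\mathrm{Id})$. Given the label, these do not depend on $x^i$.

Let $\Lambda_i$ be the density of $\mathcal N(x^i,\sigma_t^2\mathrm{Id})$ relative to this law. Accept each draw with probability $\min\{1,e^{-I''d}\Lambda_i\}$. The description is the first accepted index, or $1$ if there is none.

Put $\pi=\Pr(\Lambda_i(y_t^i)>e^{I''d}\mid x^i,Y)$. By the second example after Definition 2, $\mathbb E\pi\to0$. An accepted draw is within $\pi$ of $\mathcal N(x^i,\sigma_t^2\mathrm{Id})$ in total variation. No draw is accepted with probability at most $\exp(-\lfloor e^{Id}\rfloor e^{-I''d}(1-\pi))$. Querying the denoiser with the selected draw in place of $y_t^i$ therefore changes the success probability by $o(1)$. ∎

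### B.4 Proof of Theorem 3

Choose $i$ uniformly and drop the indices $i$ and $t$ from $x,y,p,v,w,\sigma$. Write $\mu=\mu_{Y_i}$ and $g=x-\mu$. All $o(\cdot)$ terms below hold in probability.

The oracle residual and the model's correction to the oracle are
$$e=vg-(1-v)\sigma\epsilon,\qquad s=(v-w)(y-\mu)+w(p(y)-\mu),$$
and $f-x=s-e$. Since $v\rho^2=(1-v)\sigma^2$, concentration gives
$$\|e\|^2=2r_td+o(d),\qquad\langle y-\mu,e\rangle=o(d).$$

Suppose $\|f-x\|^2\le2\beta d$, an event of probability at least $(1-\gamma)\mathcal M_N$. Since $\|s-e\|^2\ge\|e\|^2-2\langle s,e\rangle$ and $w\in[0,1]$,
$$\langle p(y)-\mu,e\rangle\ge(r_t-\beta)d-o(d).$$

The vector $p(y)$ lies in the convex hull of the $K^H$ points $\sum_hU_h^\top z_{hk_h}$. So one of these points, say $z$, satisfies the same inequality.

All these points obey $\|z-\mu\|^2\le B_1d$ w.h.p., where $B_1=(\sqrt{B_0}+1)^2$. They are independent of $\epsilon$. A Gaussian union bound therefore gives
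$$\max_z|\langle z-\mu,\epsilon\rangle|=O_P\big(\sqrt{d(1+H\log K)}\big)=o(d).$$
It follows that $\langle z-\mu,g\rangle\ge\alpha d$, where $\alpha=(r_t-\beta)/2$. Hence
$$\Big\|\mu+\frac{\alpha}{B_1}(z-\mu)-x\Big\|^2\le\Big(\rho^2-\frac{\alpha^2}{B_1}\Big)d+o(d).$$

Let $\mathcal L$ consist of the $K^H$ points $\mu+(\alpha/B_1)(z-\mu)$. Apply Lemma 4 with $H\log K+\log d\ll k\ll d$, and output the minimizer of $D_i$ over $\mathcal L$. Its squared error is at most $(\rho^2-\alpha^2/(2B_1))d$ with probability at least $(1-\gamma)\mathcal M_N-o(1)$. Proposition 1 with $I'=0$ now rules out $0$-hiding. ∎

### B.5 Proof of Proposition 2

Choose $\delta\in(0,1/4)$ with $I/(1-2\delta)\le I+\zeta/5$, and set $m=\lfloor(1-\delta)d\rfloor$. For large $d$, we have $\delta d\ge3$ and $Id/m\le I+\zeta/5$. If $k>m$, then $\ell_V\le e^{Id}\le e^{(I+\zeta)k}$ everywhere. So assume $k\le m$.

**Information increments.** Let $\psi_1,\dots,\psi_d$ be the rows of a Haar matrix, and put $X_j=\langle\psi_j,X\rangle$. For $S\subseteq[m]$, let $\ell_S$ be the density of $(X_j)_{j\in S}$ relative to Gaussian measure, given the rows, evaluated at the sampled point. Define
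$$a_j=\log\frac{\ell_{[j]}}{\ell_{[j-1]}},\qquad\chi_j=\mathbf 1\{\ell_{[j-1]}\ge e^{-d}\},\qquad\mathcal F_j=\sigma(\psi_1,X_1,\dots,\psi_j,X_j).$$
The increments telescope, so $\sum_{j\le m}a_j\le Id$.

Condition on $\mathcal F_{j-1}$. The component of $X$ orthogonal to $\psi_1,\dots,\psi_{j-1}$ lies in a space of dimension at least $\delta d$. Its density relative to Gaussian measure there is at most $e^{Id}/\ell_{[j-1]}$. The vector $\psi_j$ is an independent uniform direction in that space, and $e^{a_j}$ is the resulting marginal density at $X_j$. Lemma 5 with $J=(I+1)/\delta$, together with (F4), gives
$$\chi_j\,\mathbb E[e^{\theta a_j}\mid\mathcal F_{j-1}]\le A_0,\qquad\mathbb E[e^{-a_j}\mid\mathcal F_{j-1}]\le1.\tag{10}$$

Choose a constant $\Gamma$ with $A_0e^{-\theta\Gamma}\le\theta\zeta/10$ and $e^{-\Gamma}\le\zeta/10$. Let $\bar a_j$ be $a_j$ clipped to $[-\Gamma,\Gamma]$. Let $S$ be an independent uniform $k$-subset of $[m]$. Then $\ell_S$ has the same law as $\ell_V(VX)$.

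**Five events.**

1. *All $\chi_j$ equal one.* By (F4), this fails with probability at most $de^{-d}\le e^{-k/2}$.

2. *$\sum_{j\in S}\chi_j(a_j-\Gamma)_+\le\zeta k/5$.* Given $S$, use (10) and $e^{\theta(a-\Gamma)_+}\le1+e^{\theta(a-\Gamma)}$, one index at a time. The exponential moment of the sum at $\theta$ is at most $(1+A_0e^{-\theta\Gamma})^k$. The failure probability is thus at most $e^{-\theta\zeta k/10}$.

3. *$\sum_{j\le m}(-a_j-\Gamma)_+\le\zeta m/5$.* In the same way, the exponential moment at one is at most $(1+e^{-\Gamma})^m$. The failure probability is at most $e^{-\zeta m/10}$.

4. *$\sum_{j\in S}\bar a_j\le\frac km\sum_{j\le m}\bar a_j+\zeta k/5$.* Condition on $X$ and the rows. By (F5), this fails with probability at most $e^{-\zeta^2k/(50\Gamma^2)}$.

5. *$\log\ell_S\le\sum_{j\in S}a_j+\zeta k/5$.* Condition on the rows and on $S$. View $e^{a_j}$ as a conditional density in $x_j$, set to one where $\ell_{[j-1]}=0$. The joint density of $X_1,\dots,X_m$ is $\prod_{j\le m}e^{a_j}$, so
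$$\mathbb E\Big[\ell_S\prod_{j\in S}e^{-a_j}\Big]\le\int\ell_S(x_S)\prod_{j\in[m]\setminus S}e^{a_j(x_1,\dots,x_j)}\,d\nu_m(x)=1.$$
For the equality, integrate the variables outside $S$ in decreasing order of index, and then integrate $x_S$. By Markov's inequality, the failure probability is at most $e^{-\zeta k/5}$.

**Conclusion.** Event 3 gives $\sum_{j\le m}\bar a_j\le Id+\zeta m/5$. Also, $a_j\le\bar a_j+(a_j-\Gamma)_+$. On all five events, therefore,
$$\log\ell_S\le k\big(Id/m+4\zeta/5\big)\le(I+\zeta)k.$$
Each failure probability is at most $e^{-ck}$, for some $c>0$ depending only on $I$ and $\zeta$. ∎

## C PROOF OF KEY LEMMAS

### C.1 Proof of Lemma 1

Let $m=Y_i$. Condition on the labels, the other samples, and the centers $c_{m'}$ with $m'\ne m$. The vector $c^\circ=\bar\mu_m-(x^i-\mu_m)/N_m$ is then fixed.

Define a reference law for $(c_m,W,x^i)$ as follows. Draw $c_m\sim\mathcal N(c^\circ,\rho^2n^{-3/2}\mathrm{Id})$ and $W\sim Q_i$ independently. Then draw $x^i\sim\mathcal N(c_m,\rho^2\mathrm{Id})$.

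Put $g=(x^i-\mu_m)/\rho$ and $e=(c_m-\mu_m)/\rho$. The density $\Lambda$ of the true law relative to the reference law satisfies
$$\log\Lambda=\frac{\|g-e\|^2-\|g\|^2}2+\frac{\|\xi_m+n^{3/4}g/N_m\|^2-\|\xi_m\|^2}2+\log\frac{dP}{dQ_i}(W).$$
With overwhelming probability, (9) holds and $\|g\|,\|\xi_m\|\le2\sqrt d$. The first two terms are then $O(dn^{-1/4})=o(d)$.

The conditional density is $\ell_i=\Lambda/\bar\Lambda$, where $\bar\Lambda$ is the density of $(c_m,W)$ relative to its reference marginal. By (F4), $\bar\Lambda\ge e^{-\delta d/3}$ except with probability $e^{-\delta d/3}$. Apply Definition 2 with $\delta/3$ and sum over the polynomially many indices $i$. ∎

### C.2 Proof of Lemma 2

Fix $U$. Let $\ell^U$ be the density of $(U_hX)_{h\le H}$ relative to $\nu_d$, and let $\ell_S^U$ be its marginal on the blocks $S\subseteq[H]$. Define
$$\mathcal G=\{x:\ \ell_S^U(x_S)\le e^{(I+\zeta)b|S|}\text{ for all }S\ne\emptyset\},\qquad\pi_U=\Pr(UX\notin\mathcal G\mid U).$$
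Proposition 2 and a union bound give
$$\mathbb E\pi_U\le5\sum_{S\ne\emptyset}e^{-cb|S|}=5\big[(1+e^{-cb})^H-1\big].$$

For $j\in[L]^H$, write $Z_j=(Z_{hj_h})_{h\le H}$. Given $U$, the likelihood ratio of the planted array to the decoy array is
$$\Lambda=L^{-H}\sum_j\ell^U(Z_j).$$
Define $\tilde\Lambda\le\Lambda$ by replacing $\ell^U$ with $\tilde\ell=\ell^U\mathbf 1_{\mathcal G}$. All remaining expectations are under the decoy law, so $\mathbb E\tilde\Lambda=1-\pi_U$.

Suppose $j$ and $j'$ agree exactly on $S$. Such pairs form a fraction at most $L^{-|S|}$ of all pairs. If $S=\emptyset$, then $Z_j$ and $Z_{j'}$ are independent. Otherwise, integrating the unshared entries of $Z_{j'}$ gives
$$\mathbb E\big[\tilde\ell(Z_j)\tilde\ell(Z_{j'})\big]\le\mathbb E\big[\tilde\ell(Z_j)\,\ell_S^U((Z_j)_S)\big]\le e^{(I+\zeta)b|S|}.$$
Hence $\operatorname{Var}\tilde\Lambda\le\sum_{S\ne\emptyset}e^{-\zeta b|S|}=(1+e^{-\zeta b})^H-1$.

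The conditional total variation distance is
$$\mathbb E(1-\Lambda)_+\le\mathbb E|1-\tilde\Lambda|\le\pi_U+(\operatorname{Var}\tilde\Lambda)^{1/2}.$$
Averaging over $U$ completes the proof. ∎

### C.3 Proof of Lemma 3

Let $x$ be the training or fresh sample, let $m$ be its label, and put $y=x+\sigma_t\epsilon$. Write $s^2=\rho^2+\sigma_t^2$. Fix a head $h$, and define $\Delta(z)=\|U_hy-z\|^2/(s^2b)$.

**Distances.** By (9) and Gaussian concentration, the following hold with overwhelming probability, up to factors $1+o(1)$.

- The squared distance from $y$ to $x$ is $\sigma_t^2d$.
- The squared distances from $y$ to $\mu_m$ and $c_m$ are $s^2d$.
- For $m'\ne m$, the squared distances from $y$ to $\mu_{m'}$ and $c_{m'}$ are $(s^2+2)d$.

These $2M+1$ difference vectors are independent of $U$, and $2/s^2\ge4\delta_0$. By (F1), outside an event of probability $d^{-\omega(1)}+O(Me^{-c'b})$,
$$\Delta(U_hx)\le v_t+\delta_0,\qquad|\Delta(U_hc_m)-1|\le\delta_0,\qquad\Delta(U_hc_{m'})\ge1+2\delta_0\quad(m'\ne m),$$
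and every mode mean $\mu$ satisfies $\Delta(U_h\mu)\ge1-\delta_0$. The constant $c'>0$ does not depend on $A$.

Given $(U,y,B)$, a decoy is an isotropic Gaussian around a projected center. Given $(U,y,Y)$, the projection of a training sample other than $x$ is an isotropic Gaussian around a projected mode mean. Apply (F3) to each such entry and take a union bound. Outside a further event of probability $NLu^{(b-1)/2}=O(Ne^{-2\zeta b})$, every vault entry other than $U_hx$ satisfies
$$\Delta\ge u(1-\delta_0)\ge u-\delta_0.$$
The total failure probability $\pi$ is smaller than any prescribed power of $1/d$ once $A$ is large.

**The winning prototype.** Each logit equals $-\kappa b/2$ times the cost
$$\frac{w_t}{v_t}\Delta(z)-(1-\bar u)\,\mathbf 1\{z\text{ is a center}\}.$$
Take $w_t=v_t$. Since $u-\bar u=\bar u-v_\tau\ge3\delta_0$, the costs satisfy the following bounds.

| Prototype | Cost |
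|---|---|
| $U_hx$, for a training sample and $t\le\tau$ | at most $\bar u-2\delta_0$ |
| The correct center $U_hc_m$ | in $[\bar u-\delta_0,\ \bar u+\delta_0]$ |
| Every other prototype | at least $\bar u+2\delta_0$ |

Thus $U_hx$ wins in case (a), and $U_hc_m$ wins in case (b), each by a margin of at least $\delta_0$. In case (a), the winner also has the smallest $\Delta$. Raising $w_t$ to one therefore only increases its margin.

For large $A$, we have $K\le e^{C_\tau b}$. The losing prototypes then have total attention weight at most $Ke^{-\kappa\delta_0b/2}\le e^{-b}$.

**Mean squared error.** Let $R$ be the largest prototype norm. Given $U$ and $Y$, the polynomially many prototypes are Gaussian, with means of norm at most $\sqrt d$ and covariances at most $3\rho^2\mathrm{Id}$. Hence $\mathbb ER^4=O(d^2)$.

The error in one head is at most $2Re^{-b}$ on the good event, and at most $2R$ always. By Cauchy–Schwarz, the total mean squared error is $O\big(Hd(e^{-2b}+\sqrt\pi)\big)$. This is at most $d^{-q'}$ when $A$ is large. ∎

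### C.4 Proof of Lemma 4

Let $G$ be a $k\times d$ matrix with independent $\mathcal N(0,1/k)$ entries. The ball of radius $2\rho\sqrt d$ in $\mathbb R^k$ has a net of mesh $\rho k/\sqrt d$ with at most $(1+4d/k)^k=e^{o(d)}$ points. Let $s^i$ be the net point nearest to $G(x^i-\mu_{Y_i})$. Then $S=(G,s^1,\dots,s^N)$ has rate zero. Define
$$D_i(z)=\|G(z-\mu_{Y_i})-s^i\|.$$

Apply (F1) to the $N(|\mathcal L|+1)=e^{o(k)}$ vectors $x^i-\mu_{Y_i}$ and $z-x^i$. W.h.p. all their norms are preserved within a factor $1\pm\min\{\eta,1/2\}$, and each $G(x^i-\mu_{Y_i})$ lies in the ball. Its rounding error is at most $\rho k/\sqrt d=o(\sqrt d)$. The triangle inequality gives the claim. ∎

### C.5 Proof of Lemma 5

Let $\phi_\psi$ be the Lebesgue density of $s=\langle\psi,X\rangle$ given $\psi$. Then $\ell_\psi(s)=\sqrt{2\pi}\,\phi_\psi(s)e^{s^2/2}$. For $\theta\le1/2$, Cauchy–Schwarz and Jensen's inequality give
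$$\mathbb E\,\ell_\psi(s)^\theta\le(2\pi)^{\theta/2}\big(\mathbb E\phi_\psi(s)\big)^\theta\big(\mathbb Ee^{\theta s^2}\big)^{1/2}.\tag{11}$$

**First expectation.** Let $X'$ be an independent copy of $X$. The density $\phi_\psi$ is bounded, so
$$\int\phi_\psi^2=\lim_{r\downarrow0}\frac1{2r}\Pr\big(|\langle\psi,X-X'\rangle|\le r\mid\psi\big).$$
For $k\ge3$, one coordinate of $\psi$ has density at most $\sqrt k$. Fatou's lemma therefore gives
$$\mathbb E\phi_\psi(s)=\mathbb E\int\phi_\psi^2\le\mathbb E\frac{\sqrt k}{\|X-X'\|}.$$
The Lebesgue density of $X$ is at most $e^{Jk}(2\pi)^{-k/2}$. By (F2),
$$\Pr(\|X-X'\|\le r\sqrt k)\le(re^{J+1/2})^k.$$
Integrating this tail gives $\mathbb E\phi_\psi(s)\le2e^{J+1/2}$.

**Second expectation.** Put $R=8(J+1)$ and $\theta=1/(4R)$. The even moments of $\langle\psi,x\rangle$ are at most those of $\mathcal N(0,\|x\|^2/k)$. For $\|x\|^2\le Rk$, this gives
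$$\mathbb E_\psi e^{\theta\langle\psi,x\rangle^2}\le(1-2\theta R)^{-1/2}=\sqrt2.$$
Since $\theta\le1/8$, the remaining region contributes at most
$$\mathbb E\big[e^{\|X\|^2/8};\ \|X\|^2>Rk\big]\le e^{Jk-Rk/8}\int e^{\|x\|^2/4}\,d\nu_k(x)=e^{-k}2^{k/2}\le1.$$
Both expectations in (11) are thus bounded in terms of $J$ alone. ∎
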